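\documentclass[final]{siamart190516}

\usepackage{amsmath,amssymb,mathtools}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclareMathOperator{\adj}{adj}
\newcommand{\dg}{\operatorname{diag}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\rmax}{\rho_{\max}}
\newcommand{\rmin}{\rho_{\min}}

\newsiamremark{remark}{Remark}
\newsiamremark{example}{Example}

\title{Unstructured backward errors in scaled and balanced linearizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that the roots of a monic polynomial $p$ are computed by applying a general purpose, backward stable eigensolver to its companion, colleague or comrade matrix. The relative backward error can then be amplified by a factor $\norm{p}$ in passing from the matrix to the polynomial. We show that an explicit diagonal similarity replaces $\norm{p}$ with the spread $\sigma(p)=(1+\rmax)/(1+\rmin)$, where $\rmax$ and $\rmin$ are the extreme moduli of the roots. In the worst case over normwise perturbations, no matrix with the same characteristic polynomial does better. These statements hold in every suitably normalized degree-graded basis, up to factors that depend only on the basis and the degree; for the monomial and Jacobi bases the factors are polynomial in the degree. The upper bound is valid for finite perturbations, and it extends to monic matrix polynomials if the spread is read from the Newton polygon. For scalar polynomials in the monomial basis, or in a basis orthonormal on $[-1,1]$, we prove that exact balancing gives the factor $\sigma(p)^2$, and that this exponent is sharp. Finally, if the degree is raised by $\log_2(1/\epsilon)$, where $\epsilon$ is the backward error of the eigensolver, one standard eigenvalue problem yields the exact eigenvalues of a nearby polynomial of the raised degree, for every scalar or square matrix polynomial.
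\end{abstract}

\section{Introduction}

Much of the numerical software for polynomial rootfinding proceeds in three steps. It forms a confederate matrix, such as the companion or the colleague matrix; it balances that matrix by a diagonal similarity \cite{osborne,pr}; and it calls the QR algorithm. The theory of this method is largely a theory of the first and third steps, and its verdict is negative. Let $p$ be monic, and let the eigensolver commit a relative backward error $\epsilon$ on the matrix. Edelman and Murakami \cite{em} showed that, in the monomial basis, the relative backward error on $p$ can be of the order of $\norm{p}\epsilon$. Related results are known for Fiedler matrices \cite{ddp} and for other bases \cite{nn,np}. They guarantee stability when $\norm{p}$ is moderate. However, a Chebyshev series that is truncated at machine precision and then made monic has $\norm{p}\approx 1/\epsilon$, and for such a polynomial they guarantee nothing.

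Two remedies are well understood, and both change the eigensolver. One can apply the QZ algorithm to a pencil \cite{nn,vdd}. Alternatively, one can use a QR algorithm whose errors respect the splitting of the matrix into a basis part and a rank one part, as Aurentz et al.\ \cite{aurentz} did for companion matrices. Noferini, Robol and Vandebril \cite{nrv} proved that such structured errors are also harmless in the Chebyshev and Jacobi bases, and Serkh and Rokhlin \cite{sr} then found an algorithm for colleague matrices that produces them. Two further issues are raised in \cite{nrv}: to identify, in a general basis, the inputs on which the unstructured approach is stable, and to treat matrix polynomials.

Meanwhile, the three-step method often works far better than its theory predicts, and experiments attribute this to the second step. Toh and Trefethen \cite{tt} observed in 1994 that the pseudospectra of a balanced companion matrix are usually close to the pseudozero sets of the polynomial. The benefit of balancing is also documented in \cite{cr,ddp,em}, and it is noted in \cite[Remark~2.3]{sr} that a balanced colleague matrix can have norm close to $1$ although $\norm{p}$ is huge. We are not aware of an a priori bound that explains these observations. Any explanation must use the confederate structure, because balancing can be harmful for other Hessenberg matrices \cite{watkins}.

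In this paper we determine what a general purpose eigensolver can be guaranteed to achieve. The relevant quantity is not $\norm{p}$, but the \emph{spread}
\begin{equation}\label{eq:sigma}
\sigma(p):=\frac{1+\rmax}{1+\rmin},
\end{equation}
where $\rmax$ and $\rmin$ are the largest and the smallest modulus of a root of $p$, and the variable is normalized as in Section~\ref{sec:conf}. Given a matrix $A$ whose eigenvalues are the roots of $p$, let $\kappa(A)$ be the worst factor by which a small relative error on $A$ is amplified on $p$. Up to factors that depend only on the basis and on the degree, we prove the following.
\begin{enumerate}
\item In every degree-graded basis, an explicit diagonal scaling $C_w$ of the confederate matrix has $\kappa(C_w)\lesssim\sigma(p)$, whereas \emph{every} matrix $A$ has $\kappa(A)\ge\sigma(p)-1$ (Theorems~\ref{thm:main} and~\ref{thm:optimal}).
\item In the monomial basis, and in every basis orthonormal on $[-1,1]$, the exactly balanced confederate matrix $B$ has $\kappa(B)\lesssim\sigma(p)^2$. No smaller exponent works for all degrees (Theorem~\ref{thm:balanced} and Example~\ref{ex:sharp}).
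\item If the nearby polynomial may have a degree larger by $\log_2(1/\epsilon)$, then a fixed scaling removes the dependence on $p$ altogether (Corollary~\ref{cor:padding}).
\end{enumerate}
The hidden factors are polynomial in the degree for the monomial and Jacobi bases. For instance, if the Chebyshev coefficients of $p$ satisfy $|p_{n-j}|\le r^j|p_n|$ with $r\ge1$, then $\kappa(C_w)=\mathcal O(n^3r)$, although $\norm{p}$ may be as large as $r^n$. The third result holds for matrix polynomials too, and so does the upper bound in the first one, with the spread measured on the Newton polygon.

The lower bounds concern the worst perturbation of a given norm, and a particular implementation need not commit it. Moreover, the second result concerns exact balancing, or any scaling within a bounded factor of it. It does not cover the loose stopping rules of library codes; see Example~\ref{ex:lazy}.

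Scalings based on the Newton polygon are not new \cite{gs}. The closest work is that of Tisseur and Van Barel \cite{tvb}, who scale the companion pencil in this way and prove stability under the assumption that QZ commits a graded error. In the monomial basis our weights are theirs, with the tropical roots smaller than $1$ raised to $1$, and the scalar monomial case of Theorem~\ref{thm:main} is close to what their elimination argument gives. P\'erez \cite{perez} uses several scaled companion pencils to bound the backward errors of individual eigenpairs. Serkh and Rokhlin \cite[Remark~2.2]{sr} suggest scaling one row and column of the colleague matrix, possibly after raising the degree by one, to reduce $\norm{p}$ to $\norm{p}^{1/2}$; our third result carries that idea further. Like \cite{em,np,vdd}, we move the perturbation into the first row by a transformation close to the identity. The new ingredient is that, in any basis, a nondecreasing log-concave scaling cannot increase the norm of the operator that does so. Balancing needs a separate argument, since the scaling that it selects need not have these two properties.

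Section~\ref{sec:conf} introduces the matrices, the constants of the basis, and the scalings. The error analysis is in Section~\ref{sec:error}, and its optimality is proved in Section~\ref{sec:optimal}. Section~\ref{sec:balanced} deals with balancing, and Section~\ref{sec:padding} with polynomials of large spread. The constants of the classical bases are estimated in Section~\ref{sec:bases}, and Section~\ref{sec:conc} contains final remarks.

\section{Confederate matrices}\label{sec:conf}

\subsection{Definitions and notation}

Let $n\ge3$, and let $\{\phi_j\}$ be a basis with $\phi_0=1$, $\deg\phi_j=j$, and leading coefficients $\nu_j>0$. We write $\norm{\cdot}$ for the Frobenius norm and $\norm{\cdot}_2$ for the spectral norm. The norm of a polynomial is the Frobenius norm of the array of its coefficients in this basis.

With $\Phi=[\phi_{n-1},\dots,\phi_0]^T$, there is a unique upper Hessenberg matrix $H$ such that
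\begin{equation}\label{eq:rec}
x\Phi(x)=h_0\phi_n(x)e_1+H\Phi(x).
\end{equation}
Here $h_j:=\nu_{n-j-1}/\nu_{n-j}$ for $0\le j<n$, and $H_{j+1,j}=h_j$ for $j\ge1$. We set $h:=\min_jh_j$, and we adopt throughout the following normalization.
\begin{description}
\item[Assumption] We have $\norm{xq}\le\norm{q}$ whenever $\deg q<n$. In particular, $\norm{H}_2\le1$ and $h_j\le1$.
\end{description}
Every basis satisfies this after a change of variable $x\mapsto sx$. No change is needed for the monomials, which are orthonormal on the unit circle. Nor is one needed for an \emph{interval basis}, by which we mean the orthonormal polynomials of a probability measure with infinite support in $[-1,1]$. In the first case $H$ is the downshift matrix, and in the second it is symmetric and tridiagonal. Chebyshev and Jacobi polynomials are always taken with this normalization.

Consider the $k\times k$ monic matrix polynomial
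\[
P(x)=\sum_{j=0}^nc_j\phi_{n-j}(x),\qquad c_0=I_k,\qquad c:=[c_1,\dots,c_n].
\]
When $k>1$, the symbols $H$ and $e_1$, as well as diagonal scaling matrices, stand for their Kronecker products with $I_k$. The confederate matrix \cite{barnett} of $P$ is
\begin{equation}\label{eq:C}
C=H-h_0e_1c,\qquad\text{so that}\qquad (xI-C)(\Phi(x)\otimes I_k)=h_0e_1P(x).
\end{equation}
When $k=1$ we write $p$ for $P$, and we recall from \cite[Theorem~2.2]{nrv} that
\begin{equation}\label{eq:adj}
p(x)=\nu_n\det(xI-C),\qquad \adj(xI-C)e_1=\nu_{n-1}^{-1}\Phi(x).
\end{equation}

\begin{definition}\label{def:kappa}
Let $A\in\CC^{n\times n}$ satisfy $\nu_n\det(xI-A)=p(x)$. Given a perturbation $E$, let $\delta p(x):=\nu_n\det(xI-A-E)-p(x)$. The amplification factor of $A$ is
\[
\kappa(A):=\limsup_{\epsilon\to0}\ \sup_{\norm{E}\le\epsilon\norm{A}}\frac{\norm{\delta p}}{\epsilon\norm{p}}.
\]
\end{definition}

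\subsection{Constants of the basis}

For $X\in\CC^{n\times n}$ with $Xe_1=0$, let $\mathcal L(X)$ consist of the last $n-1$ rows of $HX-XH$.

\begin{lemma}\label{lem:L}
The map $\mathcal L$ is a bijection onto $\CC^{(n-1)\times n}$.
\end{lemma}

\begin{proof}
The dimensions agree, so suppose that $\mathcal L(X)=0$. The entries of $\xi:=X\Phi$ have degree at most $n-2$, and $XH\Phi=x\xi$ by \eqref{eq:rec}. Hence the last $n-1$ entries of $(xI-H)\xi$ vanish, and back substitution gives $\xi=\xi_n\Phi$. Comparing degrees in the first entry shows that $\xi_n=0$, so $X=0$.
\end{proof}

We define $K:=\max\{1,\norm{\mathcal L^{-1}}_2\}$, where the operator norm is induced by the Frobenius norm.

\begin{remark}
The constant $K$ already governs the structured errors studied in \cite{nrv}. Let $k=1$ and replace $H$ with $H+\delta H$ in \eqref{eq:C}. If $-\mathcal L(X)$ equals the last $n-1$ rows of $\delta H$, then to first order the similarity $I+X$ restores the confederate form, and it changes $c$ by $cX$ plus a term independent of $c$. For large $c$, the worst amplification of $\delta H$ therefore lies between $n^{-1/2}\norm{\mathcal L^{-1}}_2$ and $\norm{\mathcal L^{-1}}_2$.
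\end{remark}

A second constant will be used for balancing. Let $\Omega$ be the unit circle for the monomial basis, and $[-1,1]$ for an interval basis. Deleting the first row and the last column of $xI-H$ leaves an invertible upper triangular matrix $Z(x)$, and we set
\[
\Lambda:=\max_{x\in\Omega}\norm{Z(x)^{-1}}_2\ge1.
\]

\begin{lemma}\label{lem:constants}
The following bounds hold.
\begin{enumerate}
\item For the monomial basis, $h=1$, $K\le n$ and $\Lambda\le n$.
\item For the Chebyshev basis, $h=\frac12$, $K\le8n^2$ and $\Lambda\le n^2$.
\item For a Jacobi basis with fixed parameters larger than $-1$, $h$ is bounded away from zero, and $K$ and $\Lambda$ are bounded by polynomials in $n$.
\end{enumerate}
\end{lemma}

The proof is independent of the rest of the paper and is given in Section~\ref{sec:bases}.

\subsection{Admissible scalings}

\begin{definition}
Positive weights $w_0,\dots,w_n$ are admissible for $P$ if $w_0=1$, $w_j\ge\norm{c_j}_2$ for all $j$, and the ratios $\tau_j:=w_j/w_{j-1}$ satisfy
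\[
\tau_1\ge\tau_2\ge\dots\ge\tau_n\ge1.
\]
We then write
\[
W=\dg(w_0,\dots,w_{n-1}),\quad \Theta=\dg(\tau_1,\dots,\tau_n),\quad C_w=WCW^{-1},\quad \tau=\tau_1/\tau_n.
\]
\end{definition}

The main example is given by the \emph{Newton weights}
\begin{equation}\label{eq:newton}
w_j:=\inf_{r\ge1}\ \max_{0\le l\le n}\norm{c_l}_2\,r^{j-l}.
\end{equation}
They are admissible, because an infimum of nondecreasing geometric sequences is nondecreasing and log-concave. Directly from \eqref{eq:newton},
\begin{equation}\label{eq:newtonprop}
w_n=\max_l\norm{c_l}_2\le\norm{P},\qquad \tau\le\tau_1\le\max\Big\{1,\ \max_{l\ge1}\norm{c_l}_2^{1/l}\Big\}.
\end{equation}
Geometrically, $\log w_j$ follows the upper convex hull of the points $(l,\log\norm{c_l}_2)$ up to its highest point, and it is constant afterwards. It can thus be found from the norms of the coefficients in $\mathcal O(n)$ operations \cite{gs}.

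\section{Unstructured backward error analysis}\label{sec:error}

An error $E$ on $C_w$ corresponds to the error $W^{-1}EW$ on $C$, whose upper triangular part can be enormous. We show that it is nevertheless harmless. The first tool is a standard fact on Schur multipliers.

\begin{lemma}\label{lem:schur}
Let $A$ be a rectangular matrix, and let $\alpha_i,\beta_j>0$ be such that $A_{ij}=0$ whenever $\alpha_i>\beta_j$. Then the matrix with entries $A_{ij}\alpha_i/\beta_j$ has spectral norm at most $\norm{A}_2$.
\end{lemma}

\begin{proof}
Since $e^{-|s|}=\int_{\mathbb R}e^{\mathrm ist}\frac{dt}{\pi(1+t^2)}$, this matrix is the average of $\dg(\alpha_i^{\mathrm it})\,A\,\dg(\beta_j^{-\mathrm it})$ with respect to a probability measure. The diagonal factors are unitary.
\end{proof}

The matrix $C_w\Theta^{-1}$ is the sum of a matrix with blocks $H_{ij}(w_{i-1}/w_j)I_k$ and of a first block row with blocks $-h_0c_j/w_j$. Lemma~\ref{lem:schur} applies to the first term, because $H$ is Hessenberg and $w$ is nondecreasing. For all admissible weights we obtain
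\begin{equation}\label{eq:norms}
\norm{C_w\Theta^{-1}}_2\le2\sqrt n,\qquad \norm{C_w}_2\le2\sqrt n\,\tau_1,\qquad \norm{C_w}\le2\sqrt{nk}\,\tau_1.
\end{equation}

The next lemma is the core of the analysis.

\begin{lemma}\label{lem:key}
Let $w$ be admissible. For every $G\in\CC^{nk\times nk}$ there is a unique matrix $Y=\mathcal S(G)$ such that $Ye_1=0$ and $C_wY-YC_w+G$ vanishes outside its first block row. The map $\mathcal S$ is linear, and
\[
\norm{\Theta\,\mathcal S(G)}\le K\norm{G}.
\]
\end{lemma}

\begin{proof}
Write $Y=WXW^{-1}$. Since $Xe_1=0$, the matrices $CX-XC$ and $HX-XH$ agree outside the first block row. The problem therefore splits into $k^2$ scalar problems, one for each position inside the blocks, and we may take $k=1$. The equations are
\begin{equation}\label{eq:system}
\sum_{a\ge i-1}H_{ia}X_{aj}-\sum_{b\le j+1}X_{ib}H_{bj}=-\frac{G_{ij}}{\beta_{ij}},\qquad \beta_{ij}:=\frac{w_{i-1}}{w_{j-1}},
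\end{equation}
for $2\le i\le n$ and $1\le j\le n$. By Lemma~\ref{lem:L} they have a unique solution. We give equation $(i,j)$ the weight $\beta_{ij}$, and we give the unknown $X_{ab}$, where $1\le a\le n$ and $2\le b\le n$, the weight
\[
\alpha_{ab}:=\max\Big\{\frac{w_a}{w_{b-1}},\ \frac{w_{a-1}}{w_{b-2}}\Big\}=\frac{w_{a-1}}{w_{b-1}}\max\{\tau_a,\tau_{b-1}\}.
\]
We make two observations.
\begin{itemize}
\item Since $w$ is nondecreasing, an equation only contains unknowns of weight at least its own. Indeed, $\alpha_{aj}\ge w_a/w_{j-1}\ge\beta_{ij}$ for $a\ge i-1$, and $\alpha_{ib}\ge w_{i-1}/w_{b-2}\ge\beta_{ij}$ for $b\le j+1$.
\item Since the $\tau_j$ are nonincreasing, $\alpha_{ab}=\beta_{a+1,b}$ if $a<b$, and $\alpha_{ab}=\beta_{a,b-1}$ if $a\ge b$. This matches the unknowns with $a<b$ to the equations with $i\le j$, and the remaining unknowns to the equations with $i>j$. The matching is a bijection and it preserves the weights.
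\end{itemize}
Order equations and unknowns by increasing weight. By the first observation the matrix of $\mathcal L$ is block upper triangular, and by the second its diagonal blocks are square. Its inverse is then block upper triangular too. In other words, the entry of $\mathcal L^{-1}$ that links equation $(i,j)$ to the unknown $X_{ab}$ vanishes if $\alpha_{ab}>\beta_{ij}$.

By \eqref{eq:system}, the map $(-G_{ij})\mapsto(\alpha_{ab}X_{ab})$ is obtained by multiplying these entries by $\alpha_{ab}/\beta_{ij}$. Lemma~\ref{lem:schur} shows that its norm is at most $K$. Finally, $|(\Theta Y)_{ab}|=|X_{ab}|\,w_a/w_{b-1}\le\alpha_{ab}|X_{ab}|$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $w$ be admissible for the monic matrix polynomial $P$, and let $E$ be any matrix with $\norm{E}\le\epsilon\norm{C_w}$. Assume that
\[
\eta:=20\,n\sqrt k\,Kh^{-1}\tau\epsilon\le1.
\]
Then there are a matrix $Y$, with $Ye_1=0$ and $\norm{Y}\le\eta/5$, and a matrix polynomial $\delta P$ of degree less than $n$, such that
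\begin{equation}\label{eq:similar}
C_w+E=(I+Y)\,WC'W^{-1}(I+Y)^{-1},\qquad \norm{\delta P}\le\eta\,w_n,
\end{equation}
where $C'$ is the confederate matrix of $P+\delta P$. In particular, the Newton weights give $\norm{\delta P}\le\eta\norm{P}$.
\end{theorem}

\begin{proof}
By \eqref{eq:norms} we have $K\norm{E}/\tau_n\le\eta/10$, and by Lemma~\ref{lem:key} we have $\norm{\mathcal S(G)}\le K\norm{G}/\tau_n$. Hence $Y\mapsto\mathcal S(E+EY)$ is a contraction. Let $Y$ be its fixed point and set $G:=E+EY$. From $\norm{G}\le\norm{E}+\norm{G}/10$ we get $\norm{G}\le2\norm{E}$. Thus $\norm{Y}\le\eta/5$, and $I+Y$ is invertible.

By construction, $C_wY-YC_w+G=e_1r$ for some block row $r$. Since $Ye_1=0$,
\[
(C_w+E)(I+Y)=(I+Y)C_w+e_1r=(I+Y)(C_w+e_1r).
\]
Moreover, $C_w+e_1r=WC'W^{-1}$, where $C'$ is the confederate matrix with coefficients $c+\delta c$ and $\delta c=-h_0^{-1}rW$.

It remains to bound $r$. We have $\norm{\Theta Y}\le K\norm{G}$, and hence $\norm{e_1^TY}\le K\norm{G}/\tau_1$. Using \eqref{eq:norms},
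\[
\norm{r}\le\norm{G}+\norm{C_w\Theta^{-1}}_2\norm{\Theta Y}+\norm{e_1^TY}\norm{C_w}_2\le5\sqrt n\,K\norm{G}\le10\sqrt n\,K\norm{E}.
\]
The claim follows from $\norm{W}_2=w_n/\tau_n$ and $\norm{E}\le2\sqrt{nk}\,\tau_1\epsilon$.
\end{proof}

For scalar polynomials, Lemma~\ref{lem:constants} gives $\eta\le20n^2\tau\epsilon$ in the monomial basis and $\eta\le320n^3\tau\epsilon$ in the Chebyshev basis.

\begin{remark}
The similarity \eqref{eq:similar} also describes the eigenvectors. Every right eigenvector of $C_w+E$ has the form $(I+Y)W(\Phi(\lambda)\otimes v)$, where $(P+\delta P)(\lambda)v=0$. If $u^*$ is a left eigenvector of $C_w+E$, then $u^*(I+Y)W$ is one of $C'$, and it has the same first block $u_1^*$. This block is nonzero, since the last $n-1$ block rows of $\lambda I-C'$ have full rank, and \eqref{eq:C} gives $u_1^*(P+\delta P)(\lambda)=0$. Thus the first blocks of all the left eigenvectors of $C_w+E$ are exact left eigenvectors of the same nearby polynomial.
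\end{remark}

\begin{remark}\label{rem:robust}
Suppose that $A'=SAS^{-1}$ with $\norm{S}_2\norm{S^{-1}}_2\le\gamma$. A relative error $\epsilon$ on $A'$ is similar to a relative error at most $\gamma^2\epsilon$ on $A$. In particular, rounding any of our scalings to powers of $2$ costs at most a factor $4$ in the bounds for the polynomial.
\end{remark}

\section{Optimality of the scaling}\label{sec:optimal}

In this section and in the next one, $k=1$ and $w$ denotes the Newton weights. We first compare $\tau$ with the spread \eqref{eq:sigma}. In the monomial basis this is a classical comparison between roots and tropical roots.

\begin{lemma}\label{lem:spread}
We have $\tau_1\le4n(1+\rmax)/h$ and $1+\rmin\le5n\tau_n$. Consequently, $\tau\le20n^2\sigma(p)/h$.
\end{lemma}

\begin{proof}
Let $\pi_j=\phi_j/\nu_j$. By the Assumption, $\nu_j$ is nondecreasing and $x\pi_j=\pi_{j+1}+\sum_{l\le j}a_{jl}\pi_l$ with $|a_{jl}|\le1$ for $j<n$. Set $R=n(2+\rmax)$ and $N(\sum_jf_j\pi_j):=\sum_j|f_j|R^j$. Then $N((x-z)f)\le(R+2+|z|)N(f)$ whenever $\deg f<n$. Applying this to the linear factors of $p/\nu_n$ yields
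\[
\sum_{j=0}^n|c_j|\frac{\nu_{n-j}}{\nu_n}R^{n-j}\le\Big(1+\frac1n\Big)^nR^n\le3R^n.
\]
The term $j=0$ equals $R^n$, and $\nu_{n-j}/\nu_n\ge h^j$. Hence $|c_j|\le(2R/h)^j$ for $j\ge1$, and the first bound follows from \eqref{eq:newtonprop}.

The second bound is trivial if $\rmin\le4n$. Otherwise let $s=n/\rmin<\frac14$. The coefficient of $x^m$ in $p(x)/p(0)=\prod_i(1-x/z_i)$ has modulus at most $s^m/m!$. Moreover, $\norm{x^m}\le1$, and $x^m$ has no component along $\phi_j$ for $j>m$. Therefore
\[
|c_{n-j}|\le e^ss^j|p(0)|,\qquad |c_n|\ge(2-e^s)|p(0)|,
\]
which gives $|c_{n-j}|\le(2s)^j|c_n|$ for all $j$. Choosing $r=1/(2s)$ in \eqref{eq:newton} we find $w_{n-1}\le2s\,w_n$, that is, $\rmin\le2n\tau_n$.
\end{proof}

\begin{theorem}\label{thm:optimal}
Let $p$ be a monic scalar polynomial. Every matrix $A$ with $\nu_n\det(xI-A)=p(x)$ satisfies
\begin{equation}\label{eq:lower}
\kappa(A)\ge\frac{\norm{A}}{1+\rmin}\ge\sigma(p)-1.
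\end{equation}
On the other hand, the Newton weights give $\kappa(C_w)\le400\,n^3Kh^{-2}\sigma(p)$.
\end{theorem}

\begin{proof}
The upper bound combines Theorem~\ref{thm:main} and Lemma~\ref{lem:spread}. For the lower bound, let $z$ be a root of modulus $\rmin$, let $v$ be a corresponding unit eigenvector of $A$, and take $E=\epsilon\norm{A}vv^*$. A Schur form with first Schur vector $v$ shows that $E$ moves $z$ to $z+\epsilon\norm{A}$ and fixes the other eigenvalues. Hence $\delta p=-\epsilon\norm{A}q$, where $q=p/(x-z)$. The Assumption gives $\norm{p}\le(1+\rmin)\norm{q}$, and clearly $\norm{A}\ge\rmax$.
\end{proof}

The lower bound applies even to the diagonal matrix of the roots. For the unscaled matrix $C$, and a polynomial with a root of moderate size, it recovers the known amplification of order $\norm{p}$.

\begin{remark}
One may prefer to compare $p$ with the best scalar multiple of $p+\delta p$. To first order, this replaces $\norm{q}$ with $\min_\alpha\norm{(1-\alpha(x-z))q}$ in the proof. Consider the monomial basis or an interval basis, and let $\Lambda'$ be the constant $\Lambda$ for degree $n+1$. Then $\norm{(x-\zeta)q}\ge\norm{q}/\Lambda'$ for $\zeta\in\Omega$. Passing to the nearest point of $\Omega$ gives $\norm{(x-\zeta)q}\ge\norm{q}/(2\Lambda')$ for all $\zeta\in\CC$. Distinguishing whether or not $2|\alpha|(1+|z|)\le1$, we see that \eqref{eq:lower} loses at most a factor $4\Lambda'(1+\rmin)$.
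\end{remark}

\section{Balanced companion and comrade matrices}\label{sec:balanced}

A matrix is \emph{balanced} if each row has the same Euclidean norm as the corresponding column. If $C$ is irreducible, there is a positive diagonal matrix $D$ such that $B=DCD^{-1}$ is balanced \cite{osborne}. The balance equations express that the convex function $\log D\mapsto\norm{DCD^{-1}}^2$ is stationary. Hence $B$ minimizes it, and \eqref{eq:norms} gives
\begin{equation}\label{eq:normB}
\norm{B}\le\norm{C_w}\le2\sqrt n\,\tau_1.
\end{equation}

\begin{theorem}\label{thm:balanced}
Let $p$ be a monic scalar polynomial in the monomial basis or in an interval basis, and let $B=DCD^{-1}$ be balanced, with $D$ positive and diagonal. Let $\norm{E}\le\epsilon\norm{B}$, and assume that
\[
\eta:=48\,n^4\Lambda h^{-3}\min\{\tau_1,\,8\tau/h\}^2\,\epsilon\le1.
\]
Then $\nu_n\det(xI-B-E)=p(x)+\delta p(x)$ with $\norm{\delta p}\le\eta\norm{p}$. In particular, $\kappa(B)=\mathcal O(n^8\Lambda h^{-7}\sigma(p)^2)$, with an absolute implied constant.
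\end{theorem}

To see what this means, fix the monomial basis or a Jacobi basis, and take any family of polynomials with irreducible confederate matrices. By Theorems~\ref{thm:optimal} and~\ref{thm:balanced}, $\kappa(B)$ is polynomially bounded in the degree if and only if $\sigma(p)$ is. When it is not, no other choice of matrices has a polynomially bounded amplification factor either.

\subsection{Error analysis}

Write $D=\dg(d_1,\dots,d_n)$ with $d_1=1$, and set
\[
t_j=\frac{d_{j+1}}{d_j},\qquad t_j^+=\max\{t_j,1\},\qquad d_j^+=t_1^+\cdots t_{j-1}^+,\qquad \vartheta=\max\Big\{1,\frac{h\tau_n}8\Big\}.
\]
The essential property of balancing is that it never scales by much more than the largest coefficient requires. We state this here and prove it in Section~\ref{sec:prooflem}.

\begin{lemma}\label{lem:growth}
Under the hypotheses of Theorem~\ref{thm:balanced}, we have $t_j^+\ge\vartheta$ for all $j$, and $d_n^+\le3n^{3/2}h^{-2}w_n/\vartheta$.
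\end{lemma}

We also need a bound for determinants, which starts from an inequality of Ipsen and Rehman \cite{ir}.

\begin{lemma}\label{lem:det}
Let $A\in\CC^{n\times n}$, and let the singular values $s_1\ge\dots\ge s_{n-1}$ of its last $n-1$ rows be at least $s>0$. If $n\norm{E}_2\le s$, then
\[
|\det(A+E)-\det A|\le\frac{2n}{s}\norm{E}_2\norm{A}_2\norm{\adj(A)e_1}.
\]
\end{lemma}

\begin{proof}
Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$. Reducing $A$ to diagonal form by its singular value decomposition, and expanding in the principal minors of the transformed $E$, bounds the left-hand side by $\prod_i(\sigma_i+\norm{E}_2)-\prod_i\sigma_i$. This expression increases with each $\sigma_i$. By interlacing, $\sigma_{i+1}\le s_i$ and $\sigma_1\ge s$. We thus get the bound
\[
\sigma_1s_1\cdots s_{n-1}\big[(1+\norm{E}_2/s)^n-1\big].
\]
The bracket is at most $2n\norm{E}_2/s$, and $s_1\cdots s_{n-1}=\norm{\adj(A)e_1}$ by the Cauchy--Binet formula.
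\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balanced}]
Fix $x\in\Omega$, and consider
\[
f=\det(xI-B-E)-\det(xI-B)=\delta p(x)/\nu_n.
\]
We first remove the ratios $t_j<1$. The quantity $f$ is an affine function of each subdiagonal entry $h_jt_j$ of $B$. If $t_j<1$, we can therefore replace this entry with one of $\pm h_j$ without decreasing $|f|$. We do so for all such $j$ in turn, and then restore the plus signs by a similarity with a diagonal matrix of signs.

Apart from the subdiagonal, this similarity only changes signs in $E$ and in the first row. This is clear for the monomial basis. For an interval basis it holds because only $t_1$ can be smaller than $1$; see \eqref{eq:cut} below. We arrive at a matrix $B^+$ whose last $n-1$ rows are those of $D^+C(D^+)^{-1}$, where $D^+=\dg(d_j^+)$. By \eqref{eq:normB},
\[
\norm{xI-B^+}_2\le1+\norm{B}+\sqrt n\le4\sqrt n\,\tau_1.
\]

Delete the first row and the last column of $xI-B^+$. The inverse of the remaining matrix is upper triangular, with entries $(Z(x)^{-1})_{ij}\,(d_i^+/d_j^+)/t_j^+$. By Lemmas~\ref{lem:schur} and~\ref{lem:growth} its spectral norm is at most $\Lambda/\vartheta$. We can thus apply Lemma~\ref{lem:det} to $xI-B^+$ with $s=\vartheta/\Lambda$. Its hypothesis follows from $\eta\le1$, because $\norm{E}\le2\sqrt n\,\tau_1\epsilon$ and
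\[
\tau_1/\vartheta=\min\{\tau_1,\,8\tau/h\}\ge1.
\]
The first column of an adjugate depends only on the last $n-1$ rows of the matrix, so \eqref{eq:adj} gives $\adj(xI-B^+)e_1=\nu_{n-1}^{-1}D^+\Phi(x)$. Altogether,
\[
|\delta p(x)|\le16\,n^2\Lambda h^{-1}\frac{\tau_1^2}{\vartheta}\,\epsilon\,\norm{D^+\Phi(x)},\qquad x\in\Omega.
\]
Now take $L^2$ norms with respect to the orthogonality measure. The left-hand side becomes $\norm{\delta p}$, and the last factor becomes $\norm{D^+}\le\sqrt n\,d_n^+$. Lemma~\ref{lem:growth} and $w_n\le\norm{p}$ give $\norm{\delta p}\le\eta\norm{p}$. The bound on $\kappa(B)$ follows from Lemma~\ref{lem:spread}.
\end{proof}

Balancing the companion matrix commutes with a rescaling of the variable. This yields a coefficientwise statement, which proves one of the two inclusions observed in \cite{tt}, with a factor that depends on the moduli of the roots.

\begin{corollary}
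Let $p$ be monic in the monomial basis, with $p(0)\ne0$, and let $B$ be its balanced companion matrix. If $z\ne0$ is an eigenvalue of $B+E$ and $\norm{E}\le\epsilon\norm{B}$, then
\[
\frac{|p(z)|}{\sum_{j=0}^n|c_j||z|^{n-j}}=\mathcal O(n^{10})\left(\frac{|z|+\rmax}{|z|+\rmin}\right)^2\epsilon.
\]
\end{corollary}

\begin{proof}
Let $r=|z|$ and $p_r(x)=r^{-n}p(rx)$. The matrix $B/r$ is balanced and diagonally similar to the companion matrix of $p_r$, and $\sigma(p_r)=(r+\rmax)/(r+\rmin)$. Let $\eta$ be the quantity of Theorem~\ref{thm:balanced} for $p_r$. If $\eta\le1$, then $|p_r(z/r)|=|\delta p_r(z/r)|\le\sqrt n\,\eta\norm{p_r}$, so the left-hand side is at most $\sqrt n\,\eta$. If $\eta>1$ the same holds, because the left-hand side never exceeds $1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:growth}}\label{sec:prooflem}

For $l\ge2$ let $b_l=|B_{1l}|=|C_{1l}|/d_l$, and set $F_j=\sum_{l>j}b_l^2$. Summing the first $j$ balance equations shows that the two off-diagonal blocks of $B$, partitioned after index $j$, have the same norm. That is,
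\begin{equation}\label{eq:cut}
h_j^2t_j^2=F_j+g_j^2t_j^{-2},\qquad 1\le j<n,
\end{equation}
where $g_j=h_j$ for an interval basis and $j\ge2$, and $g_j=0$ otherwise. In the former case $t_j\ge1$, and in all cases
\begin{equation}\label{eq:cutineq}
F_j\le t_j^2\le1+F_j/h^2.
\end{equation}
Note also that $|C_{1l}|=h_0|c_l|$ for $l\ge3$ and $|C_{12}|\le1+h_0|c_2|$. Hence $b_l\le2w_n/d_l$. We consider three cases.

\emph{The case $\vartheta>1$.} Let $\theta=\tau_n>8/h$. Since $w_{n-1}<w_n$, we have $|c_n|=w_n$. Moreover, $w_l\le w_n\theta^{l-n}$ for all $l$, and $1\le w_2\theta^{-2}\le h_0w_2$. It follows that $|C_{1l}|\le2h_0w_n\theta^{l-n}$ for $l\ge2$, or equivalently
\[
b_l\le2b_n\prod_{i=l}^{n-1}\frac{t_i}{\theta}.
\]
Suppose that $b_n\le h\theta/8$. If $t_i\le\theta/2$ for all $i>j$, then $F_j\le6b_n^2$, and \eqref{eq:cutineq} gives $t_j^2\le1+6\theta^2/64\le\theta^2/4$. By downward induction, all the $t_j$ are at most $\theta/2$. Then $h_0w_n=b_nd_n\le h\theta^n/8$, which contradicts $w_n\ge\theta^n$.

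Hence $b_n>\vartheta$. Now \eqref{eq:cutineq} gives $t_j\ge b_n>\vartheta$ for every $j$, and $d_n^+=d_n=h_0w_n/b_n\le w_n/\vartheta$.

\emph{The case $\vartheta=1$, interval basis.} Only the bound on $d_n^+$ needs a proof. If all the $t_j$ are smaller than $1+1/n$, then $d_n^+\le e$. Otherwise, let $m$ be the last index with $t_m\ge1+1/n$. We have $d_l\ge d_{m+1}$ for $l>m$, so \eqref{eq:cutineq} gives
\[
\frac{2h^2}{n}\le F_m\le\frac{4nw_n^2}{d_{m+1}^2}.
\]
Thus $d_{m+1}\le\sqrt2\,nw_n/h$. In addition, $t_1^2\ge F_1\ge F_m\ge2h^2/n$, and so $t_1^+/t_1\le\sqrt{n/2}/h$. We conclude that
\[
d_n^+\le e\,d_{m+1}\,t_1^+/t_1\le e\,n^{3/2}h^{-2}w_n.
\]

\emph{The case $\vartheta=1$, monomial basis.} Here $t_j^2=F_j$ is nonincreasing, and $b_l\le w_n/d_l$. If $F_1<1$, then $d_n^+=1$. Otherwise, let $m$ be the last index with $F_m\ge1$, so that $d_n^+=d_{m+1}$. Let $m'$ be the first index with $F_{m'}<1-1/n$; it exists because $F_n=0$. For $m<l\le m'$ we have $d_l^2\ge(1-1/n)^{n-1}d_{m+1}^2\ge d_{m+1}^2/e$. Therefore
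\[
\frac1n<F_m-F_{m'}=\sum_{l=m+1}^{m'}b_l^2\le\frac{e\,nw_n^2}{d_{m+1}^2}.
\]
This gives $d_n^+\le\sqrt e\,nw_n$ and completes the proof.

\subsection{The limits of balancing}

The first example shows that the exponent $2$ is sharp. Minimizing the norm of the matrix is therefore not the same as minimizing the backward error on the polynomial.

\begin{example}\label{ex:sharp}
Take the monomial basis or an interval basis, fix $n$, and let $p=\phi_n+R\phi_{n-1}+R\phi_0$ with $R\to\infty$. Then $\norm{p}$ is of order $R$, $\tau=R$, and $\sigma(p)\le1+\norm{C}_2=\mathcal O(R)$. The equations \eqref{eq:cut} become $h_j^2t_j^2=b_n^2+H_{j,j+1}^2t_j^{-2}$, and $b_nt_1\cdots t_{n-1}=h_0R$. Hence $b_n$ and all the $t_j$ are of order $R^{1/n}$. The perturbation $E=\epsilon\norm{B}e_2e_n^T$ gives
\[
\delta p(x)=\pm\epsilon\,\nu_n\norm{B}\,(x-B_{11})\prod_{j=2}^{n-1}h_jt_j.
\]
Since $|B_{11}|$ is of order $R$, the factor $\kappa(B)$ grows at least like $R^{2-2/n}$. In contrast, $\kappa(C_w)=\mathcal O(R)$.
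\end{example}

By Remark~\ref{rem:robust}, the exact scaling may be rounded to powers of $2$. Rounding at every step of the iteration, as in \cite{pr}, is a different matter. We show this by a comparison argument of the kind used for sandpile models.

\begin{example}\label{ex:lazy}
Let $p=x^n-2^n$. Then $\sigma(p)=1$, and the balanced companion matrix is twice a cyclic shift. Consider scalings $d_j=2^{m_j}$ with integer $m_j$, extended by $m_{j+n}=m_j+n$. The nonzero entries of $DCD^{-1}$ are then $2^{m_{j+1}-m_j}$. Start from $D=I$. A balancing step replaces some $m_j$ with the integer nearest to $(m_{j-1}+m_{j+1})/2$. We break ties in favour of the smaller change; library codes may break them differently.

Let $s=\lceil\sqrt{2n}\rceil$, $a=n+1-s$, and $u_j=(j-a)(j-a+1)/2$. Initially $m_j=n\lfloor(j-1)/n\rfloor\le u_j$ for all integers $j$. This inequality persists, because a value that has just increased satisfies
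\[
2m_j\le m_{j-1}+m_{j+1}\le u_{j-1}+u_{j+1}=2u_j+1.
\]
Hence $m_{n+1-s}\le0$ at all times. The symmetry $m_j\mapsto n-m_{2n+1-j}$ gives $m_{n+s}\ge n$. After any sequence of steps, some entry of the matrix is therefore at least $2^{n/(2s-1)}\ge2^{\sqrt n/4}$. By \eqref{eq:lower}, its amplification factor is at least $2^{\sqrt n/4}/3$.
\end{example}

\section{Polynomials of large spread}\label{sec:padding}

When $\sigma(p)$ is large, Theorem~\ref{thm:optimal} rules out every matrix with characteristic polynomial $p/\nu_n$. It does not rule out the matrices of a nearby polynomial of higher degree. If the polynomial approximates a function, its exact degree is usually immaterial, and we can exploit this freedom.

\begin{corollary}\label{cor:padding}
Let $Q$ be any $k\times k$ matrix polynomial of degree at most $m$, where $m\ge1$, with $\norm{Q}=1$. Let $\ell\ge\log_2(1/\epsilon)$ be an integer, and set
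\[
n=m+\ell,\qquad P=\phi_nI_k+2^\ell Q,\qquad w_j=2^{\min\{j,\ell\}}.
\]
Assume that $40\,n\sqrt k\,Kh^{-1}\epsilon\le1$. If $\norm{E}\le\epsilon\norm{C_w}$, then the eigenvalues of $C_w+E$ are exactly those of a matrix polynomial $Q+\delta Q$ of degree $n$, with
\[
\norm{\delta Q}\le41\,n\sqrt k\,Kh^{-1}\epsilon.
\]
\end{corollary}

\begin{proof}
The weights are admissible for $P$, with $\tau=2$ and $w_n=2^\ell$. Apply Theorem~\ref{thm:main}, and set $Q+\delta Q=2^{-\ell}(P+\delta P)$. Then $\norm{\delta Q}\le2^{-\ell}\sqrt k+\eta$.
\end{proof}

The weights do not depend on $Q$, and the leading coefficient of $Q$ is never inverted; it may be singular. For example, for $Q=\sum_jq_jx^j$ the subdiagonal of $C_w$ consists of $\ell$ twos followed by ones, and its first row is
\[
[\,0,\ \dots,\ 0,\ -2q_m,\ -q_{m-1},\ \dots,\ -q_0\,].
\]
The price is $\ell k$ additional eigenvalues, with $\ell\approx53$ in double precision.

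\section{Monomial, Chebyshev and Jacobi bases}\label{sec:bases}

We now prove Lemma~\ref{lem:constants}.

\subsection{The monomial basis}

Here $Z(x)$ is bidiagonal, and its nonzero entries have modulus $1$ on $\Omega$. Hence $\Lambda\le n$. The equations $\mathcal L(X)=G$ read $X_{i-1,j}-X_{i,j+1}=G_{ij}$, with $X_{i,1}=X_{i,n+1}=0$. They decouple along the diagonals of $X$ into bidiagonal systems of order less than $n$ with entries $\pm1$. Hence $K\le n$.

\subsection{Jacobi polynomials}

We first show that $K\le4\Lambda^2$ for every interval basis. The matrix $H$ has an orthonormal basis of eigenvectors, with eigenvalues $r_a\in[-1,1]$. Let $G$ be $n\times n$ with zero first row.

Let $X_1$ have zero first column, and let $HX_1-X_1H$ agree with $G$ in the first $n-1$ columns. Multiplying on the left by the eigenvectors of $H$ turns these conditions into linear systems with the matrices $Z(r_a)$. Thus $X_1$ exists and $\norm{X_1}\le\Lambda\norm{G}$. The residual $G'=G-HX_1+X_1H$ is supported in the last column, and $\norm{G'}\le(1+2\Lambda)\norm{G}$.

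Next, let $X_2$ have zero last row, and let $HX_2-X_2H$ agree with $G'$ in the last $n-1$ rows. Multiplying on the right by the eigenvectors shows in the same way that $X_2$ exists and $\norm{X_2}\le\Lambda\norm{G'}$. Row $i$ of this equation determines row $i-1$ of $X_2$, and induction from the bottom shows that $X_2$ is strictly upper triangular. Hence $(X_1+X_2)e_1=0$, and $\mathcal L(X_1+X_2)$ consists of the last $n-1$ rows of $G$. It follows that $K\le2\Lambda+2\Lambda^2\le4\Lambda^2$.

The orthonormal Jacobi polynomials satisfy $x\phi_m=a_{m+1}\phi_{m+1}+b_m\phi_m+a_m\phi_{m-1}$, where $a_m>0$, $a_m=\frac12+\mathcal O(m^{-2})$ and $b_m=\mathcal O(m^{-2})$. This follows from the explicit formulas in \cite[Chapter~IV]{szego}. In particular, $h$ is bounded away from zero.

Read a column of $Z(x)^{-1}$ from the bottom as $y_1,\dots,y_{n-1}$, and set $y_0=0$. This sequence vanishes up to some index $s$, has $|y_{s+1}|\le1/h$, and then obeys the recurrence of the $\phi_m$. For $x\in[-1,1]$ we can write
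\[
y_{m+1}=2xy_m-y_{m-1}+f_m,\qquad |f_m|\le\gamma m^{-2}\max\{|y_m|,|y_{m-1}|\},\qquad m>s,
\]
where $\gamma$ depends only on the parameters of the basis. In terms of the Chebyshev polynomials of the second kind,
\begin{equation}\label{eq:voc}
y_m=y_{s+1}U_{m-s-1}(x)+\sum_{l=s+1}^{m-1}f_lU_{m-l-1}(x),\qquad |U_l(x)|\le l+1.
\end{equation}
Hence $v_m:=\max_{1\le l\le m}|y_l|/l$ satisfies $v_m\le h^{-1}+\gamma\sum_{l<m}v_l/l$. The discrete Gronwall inequality gives $v_m\le h^{-1}(em)^\gamma$, and so $\Lambda\le h^{-1}n^2(en)^\gamma$.

\subsection{Chebyshev polynomials}

Here $\phi_j=\sqrt2\,T_j$ for $j\ge1$, and $h=\frac12$. All the $f_l$ in \eqref{eq:voc} vanish. The entries on the $l$-th superdiagonal of $Z(x)^{-1}$ are therefore bounded by $2(l+1)$, and $\Lambda\le n^2$.

To bound $K$ we pass to the orthonormal eigenbasis of $H$. The eigenvalues are $r_a=\cos\theta_a$ with $\theta_a=(2a-1)\pi/(2n)$, and $e_1$ becomes a vector $u$ with $|u_a|=\sqrt{2/n}\,\sin\theta_a$. We use
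\[
|r_a-r_b|=2\sin\tfrac{\theta_a+\theta_b}2\,\big|\sin\tfrac{\theta_a-\theta_b}2\big|,\qquad \sin\theta_a\le2\sin\tfrac{\theta_a+\theta_b}2,\qquad \sin\theta_b\ge\tfrac1n,
\]
to obtain
\begin{equation}\label{eq:cheb}
\frac{|u_a|}{|u_b|\,|r_a-r_b|}\le\frac{n^2}{|a-b|},\qquad a\ne b.
\end{equation}
In particular, the $r_a$ are at least $n^{-2}$ apart.

In this basis the equations $HX-XH=G+e_1y^T$ and $Xe_1=0$, where $y$ is unknown, have the solution $y_b=-G_{bb}/u_b$ and
\begin{align*}
X_{ab}&=\frac{G_{ab}}{r_a-r_b}-\frac{u_aG_{bb}}{u_b(r_a-r_b)}\qquad(a\ne b),\\
X_{aa}&=-\sum_{b\ne a}\frac{u_bG_{ab}}{u_a(r_a-r_b)}+\sum_{b\ne a}\frac{G_{bb}}{r_a-r_b}.
\end{align*}
The first of these four terms contributes at most $n^2\norm{G}$ to $\norm{X}$. By \eqref{eq:cheb} and the Cauchy--Schwarz inequality, the second and the third contribute at most $\frac{\pi}{\sqrt3}n^2\norm{G}$ each. For the fourth we use the inequality of Montgomery and Vaughan \cite{mv}: if real points $r_a$ are at least $\delta$ apart, then the matrix with zero diagonal and off-diagonal entries $1/(r_a-r_b)$ has spectral norm at most $\pi/\delta$. We conclude that $K\le(1+2\pi/\sqrt3+\pi)n^2\le8n^2$.

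\section{Conclusions}\label{sec:conc}

The dependence on $\norm{p}$ in the classical error analysis comes from the scaling of the confederate matrix. For an eigensolver that is only known to be normwise backward stable, the unavoidable amplification is the spread of the roots. Up to constants of the basis and the degree, the Newton weights attain it in every degree-graded basis. Exact balancing attains its square in the monomial and interval bases, and a logarithmic increase of the degree removes it.

These results complement the structured algorithms of \cite{aurentz,sr}. Scaling destroys the normal-plus-rank-one form on which their quadratic cost relies, but it allows any dense eigensolver to be used unchanged.

Several questions remain open. We have not tried to optimize the powers of $n$. For matrix polynomials, $\tau$ can be much larger than the spread of the eigenvalues, and we have no matching lower bound; scalings with full diagonal blocks may do better. Finally, the columns of $C_w$ are graded, so the actual errors of the QR algorithm may be less harmful than the worst perturbations considered here.

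\end{document}
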